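# Optimally Adaptive Exploration in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best-arm identification with a fixed confidence. The recent resolution of the gap-entropy conjecture determines the number of pulls needed by an algorithm tailored to the instance. For an algorithm that knows nothing about the instance, the best known bound is larger by an additive $\Delta^{-2}\log\log(1/\Delta)$, where $\Delta$ is the smallest gap. At constant confidence, this term dominates even when the gaps are equally spaced or random. We present a parameter-free algorithm in which an arm contributes such a term only if it is harder than all the easier arms together, and then only the double logarithm of that ratio. The new bound is never worse than the previous one, can be better by an unbounded factor, and is instance optimal whenever consecutive gaps have bounded ratios. Two matching lower bounds show that the remaining term is the price of not knowing the gaps.

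## 1. Introduction

In the best-arm identification problem, a player samples $n$ unknown reward distributions and must name the one with the largest mean, erring with probability at most $\delta$. The difficulty is governed by the gaps $\Delta=\Delta_2\le\dots\le\Delta_n$ between the best mean and the others. The main fixed confidence theorem of Karnin, Koren and Somekh (2013) states that

$$O\Big(\sum_{i=2}^n\Delta_i^{-2}\log\Big(\frac1\delta\log\frac1{\Delta_i}\Big)\Big)$$

pulls suffice. A line of improvements led to the bound

$$O\big(G+\Delta^{-2}\log\log(e^e/\Delta)\big)\tag{1}$$

of Aronow, Kallus and Lopatto (2026) and Yao, Zhao and Zhou (2026). Here $G$ is the gap-entropy complexity, which is a lower bound on every Gaussian instance.

The second term of (1) is usually called the two-arm term, since it is necessary when $n=2$. It is natural to expect that further arms can only make the problem harder, so that the term is always needed. We show that this is false. The other arms tell the player at which scale to look for the smallest gap, and for many natural instances this removes the term altogether. We replace it by a smaller quantity $J$, and prove that $G+J$ is optimal in two precise senses.

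### 1.1. Previous Work

Even-Dar et al. (2006) developed elimination algorithms for the problem, and Mannor & Tsitsiklis (2004) proved a lower bound of order $\sum_i\Delta_i^{-2}\log(1/\delta)$. Jamieson et al. (2014) attained the bound of Karnin et al. with an index algorithm. They also pointed out that, by a theorem of Farrell (1964), the double logarithm is needed for two arms. Garivier & Kaufmann (2016) found the exact constant when $\delta\to0$ with the instance fixed, a limit in which the terms studied here are invisible.

Chen & Li (2015) isolated the two-arm term, and Chen & Li (2016) conjectured both (1) and the lower bound $\Omega(G)$. Chen, Li and Qiao (2017) proved (1) with an extra polylogarithmic factor on the two-arm term. They proved the lower bound for dyadic gaps and *monotone* algorithms, whose cost does not increase when suboptimal arms are deleted. Both conjectures were settled by Aronow et al. (2026, Theorems 1.1 and 1.2) and Yao et al. (2026, Theorems 2.1 and 2.2). These two papers are the closest to ours.

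### 1.2. Overview of Our Approach

Our algorithm runs exponential-gap elimination in stages of doubling budget, and allows each step a risk proportional to its share of the budget. We take this framework from Chen et al. (2017) and the two 2026 papers, along with the idea of bounding the probability that many good arms are lost together. Grouping errors by nested sets of top arms, and taking the geometric mean of two estimates, follows Yao et al.

In that framework, the two-arm term arises because certain risks in stage $j$ are divided by $j^2$ to make them summable. We make two changes.

First, we replace the stage index by a separate counter for each size of the active set. When $m$ arms are active for the $k$-th time, the risk is divided by $(mk)^2$. These weights are summable on every run, and each elimination moves the algorithm to a new counter.

Second, we must keep mistaken eliminations from advancing the counters of small sets too early. We therefore eliminate only after a nearly best and a nearly worst active arm have been shown to differ. Chen & Li (2015) also test before eliminating, but they ask whether a constant fraction of the arms is bad. Our test responds to a single bad arm, and its high-confidence part involves only two arms.

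The lower bounds compare disjoint windows of sample counts under a tied instance, as in Chen & Li (2015) and the 2026 papers. We apply this argument between every two consecutive gaps. The form of Theorem 4.2 is modelled on optimality statements in universal coding (Elias, 1975; Rissanen, 1984).

## 2. Background and Statement of Our Results

There are $n\ge2$ arms with means $1\ge p_1>p_2\ge\dots\ge p_n\ge0$, presented in an unknown order. All rewards are independent and 1-sub-Gaussian, which covers rewards in $[0,1]$ and unit-variance Gaussians. An average of $t$ pulls thus deviates by $\alpha$ in a given direction with probability at most $e^{-t\alpha^2/2}$. Throughout, $0<\delta<0.1$. An algorithm is *$\delta$-correct* if, on every instance, it stops and returns arm 1 with probability at least $1-\delta$.

Let $\Delta_i=p_1-p_i$, $\Delta=\Delta_2$ and $H=\sum_{i\ge2}\Delta_i^{-2}$. For $s\ge0$, let $A_s=\{i:2^{-s}\le\Delta_i<2^{-s+1}\}$ and $h_s=\sum_{i\in A_s}\Delta_i^{-2}$. The gap entropy and the gap-entropy complexity are

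$$\mathrm{Ent}=\sum_s\frac{h_s}{H}\ln\frac H{h_s},\qquad G=H\big(\ln(1/\delta)+\mathrm{Ent}\big).$$

We will often use Gibbs' inequality in the form

$$H\cdot\mathrm{Ent}=\min\Big\{\sum_sh_s\ln(1/\pi_s):\ \pi_s\ge0,\ \sum_s\pi_s\le1\Big\}.\tag{2}$$

For $1\le i<n$, let $V_i$ be one plus the value of $G$ for the instance consisting of arm 1 and arms $i+1,\dots,n$, and let $V_n=1$. Thus $V_i$ is the cost of the arms that are easier than arm $i$. By (2) it is nonincreasing in $i$, and $V_i\ge1+2\sum_{l>i}\Delta_l^{-2}$.

Write $\ln^+t=\max\{\ln t,0\}$ and $g(t)=\ln(1+\ln^+t)$. Our complexity measure is

$$J=\sum_{i=2}^n\frac{g_i}{\Delta_i^2},\qquad g_i=g\Big(\frac{\Delta_i^{-2}}{V_i}\Big).$$

Call arm $i$ a *jump* if $\Delta_i^{-2}>V_i$. Only jumps contribute to $J$. A jump outweighs all later arms together, so for every $l\ge2$,

$$\sum_{\text{jumps }i\ge l}\Delta_i^{-2}\le2\Delta_l^{-2}.\tag{3}$$

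In particular $J\le2\Delta^{-2}g(\Delta^{-2})$, so $G+J$ never exceeds (1) in order. Next set $\Delta_{n+1}=1$ and define the *log-ratios* $x_i=\ln(\Delta_{i+1}/\Delta_i)$ for $2\le i\le n$. Since $V_i\ge\Delta_{i+1}^{-2}$,

$$g_i\le\ln(1+2x_i).\tag{4}$$

Hence $J=O(H)$ whenever the log-ratios are bounded, however small $\Delta$ is.

Our results are as follows.

- **Upper bound** (Theorem 3.1). One algorithm identifies the best arm with $O(G+J)$ pulls, both with probability $1-\delta$ and in expectation.
- **Optimality on every class** (Theorem 4.1). On any class of Gaussian instances closed under decreasing the log-ratios, its worst ratio to $G$ is optimal up to a constant, even among algorithms designed for that class.
- **Optimality on almost every instance** (Theorem 4.2). If the log-ratios are independent with nonincreasing densities, no algorithm beats $G+J$ by a factor $K$, except with probability exponentially small in $K$.

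Table 1 compares our bound with (1). Its entries are derived in Section 5.

| Gaps | New bound divided by $G$ | Bound (1) divided by $G$ |
|---|---|---|
| Equally spaced | $O(1)$ | $\Theta(\log\log n)$ |
| Independent uniform (with probability 0.99) | $O(1)$ | $\Theta(\log\log n)$ |
| Doubling | $O(1)$ | $\Theta(\log n)$ |
| One gap $n^{-1/2}$, the rest constant | $O(1)$ | $\Theta(\log\log n)$ |

*Table 1. Distance from the instance-wise lower bound, for constant $\delta$.*

### 2.1. The Median Elimination Algorithm

Our only subroutine is the following. Its analysis uses the rewards only through Hoeffding's tail bound, so it applies to sub-Gaussian arms.

**Lemma 2.1** (Even-Dar et al., 2006). *$\mathrm{MedianElimination}(S,\varepsilon,\eta)$ makes $O(|S|\varepsilon^{-2}\log(1/\eta))$ pulls. With probability at least $1-\eta$ it returns an arm whose mean is within $\varepsilon$ of the largest mean in $S$.*

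Run on negated rewards, it finds an arm within $\varepsilon$ of the smallest mean.

## 3. Fixed Confidence Setting

Algorithm 1 proceeds in *stages*, indexed by their budget $B$. A stage consists of *steps* at accuracies $2^{-r}$. The constant $c\le0.1$ is absolute and is fixed in the proof of Theorem 3.1.

> **Algorithm 1** COUNTED ELIMINATION
>
> **input** confidence $\delta$
>
> Let $\eta=c\delta$ and $\ell=\ln(1/\eta)$. Set $k_m\leftarrow1$ for all $m\le n$.
>
> **for** $B=2,4,8,\dots$, set $S_1=[n]$ and do the following for $r=1,2,\dots$
>
> 1. Let $m=|S_r|$. If $m=1$, **return** the arm in $S_r$.
> 2. Let $\varepsilon_r=2^{-r}$, $\ u_r=4^rm$, $\ q_r=\eta u_r/B$, $\ \beta_r=q_r/(mk_m)^2$, and
> $$w_r=u_r\big(\ell+\ln^+(B/u_r)\big)+4^r\ln k_m .$$
> 3. If $w_1+\dots+w_r>B$, add one to $k_{m'}$ for each distinct $m'\in\{|S_1|,\dots,|S_r|\}$ and go to the next stage.
> 4. Run $\mathrm{MedianElimination}(S_r,\varepsilon_r/8,\eta)$ to get a nearly best arm $a$. Run it on negated rewards to get a nearly worst arm $b$.
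> 5. Pull $a$ and $b$ afresh $\lceil128\cdot4^r\ln(4/\beta_r)\rceil$ times each, obtaining averages $\hat p_a,\hat p_b$.
> 6. If $\hat p_a-\hat p_b\le\varepsilon_r/2$, let $S_{r+1}=S_r$. Otherwise pull each arm of $S_r\setminus\{a\}$ afresh $\lceil128\cdot4^r\ln(1/q_r)\rceil$ times, and form $S_{r+1}$ by removing those whose average is below $\hat p_a-\varepsilon_r/2$.

**Theorem 3.1.** *With probability at least $1-\delta$, Algorithm 1 returns the best arm after*

$$O(G+J)=O\left(H\Big(\ln\frac1\delta+\mathrm{Ent}\Big)+\sum_{i=2}^n\frac1{\Delta_i^2}\ln\Big(1+\ln^+\frac{\Delta_i^{-2}}{V_i}\Big)\right)$$

*pulls. Its expected number of pulls is also $O(G+J)$.*

There is a corresponding PAC result. For $0<\varepsilon\le1$, let $G_\varepsilon$ be $G$ computed from the gaps $\Delta_i^\varepsilon=\max\{\Delta_i,\varepsilon\}$, $i\ge2$.

**Theorem 3.2.** *A variant of Algorithm 1 returns, with probability at least $1-\delta$, an arm with gap at most $\varepsilon$ after*

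$$O\Big(G_\varepsilon+\sum_{i:\Delta_i>\varepsilon}\Delta_i^{-2}\,g\big(\min\{\Delta_i^{-2}/V_i,\ \Delta_i/\varepsilon\}\big)\Big)$$

*pulls. The same bound holds in expectation.*

This sharpens Theorem 3.2 of Karnin et al. It is also always $O(n\varepsilon^{-2}\log(1/\delta))$, as is seen by taking geometric weights in (2).

We begin with some conventions. For the analysis, a stage that returns an arm also updates the counters, and all later stages are then run as well. Probabilities concerning one stage are conditional on the earlier stages. Constants hidden in $O(\eta)$ do not depend on $c$. Note that $\eta\le1/100$.

A step is *executed* if it passes line 3. Summing over the executed steps of a stage,

$$\sum_ru_r\le\sum_rw_r\le B,\qquad\sum_r\beta_r\le\sum_rq_r\le\eta.\tag{5}$$

An executed step makes $O(u_r\ln(1/q_r)+4^r\ln(1/\beta_r))=O(w_r)$ pulls, so a stage makes $O(B)$ pulls.

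For $r\ge0$ let $P_r=\{i:\Delta_i\le2^{-r}/4\}$. This is a set of the form $[M]$ with $M\ge1$. We use the following terms.

- An executed step $r$ is *accurate* if $\hat p_a$ and $\hat p_b$ are within $\varepsilon_r/8$ of their means. This fails with conditional probability at most $\beta_r$.
- It is *sound* if it is accurate and $S_{r+1}$ contains more than half of $P_r$.
- A stage is *spoiled* if one of its executed steps is not sound.
- $C_r$ is the event that steps $1,\dots,r-1$ are executed and sound, and $|S_r|\ge2$.

On $C_r$, the set $S_r$ contains more than half of $P_{r-1}$. An unspoiled stage can return only arm 1, since a singleton contains more than half of $P_r$ only if both sets equal $\{1\}$.

Our first lemma shows that an arm is removed soon after its scale is reached.

**Lemma 3.3.** *For $i\in A_s$ and $r\ge s+1$ we have $\Pr[C_r,\ i\in S_r]\le(4\eta)^{r-s-1}$. Consequently,*

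$$\sum_{r\ge1}4^r\Pr[C_r,\ i\in S_r]\le32\Delta_i^{-2}.$$

*Proof.* Suppose that $C_r$ holds, $i\in S_r$, and step $r\ge s+1$ is executed. Then $\Delta_i\ge2\varepsilon_r$, and $S_r$ contains an arm with gap at most $\varepsilon_r/2$. Except with probability $2\eta+\beta_r+q_r\le4\eta$, both calls in line 4 succeed, the step is accurate, and arm $i$ is not overestimated by more than $\varepsilon_r/8$ in line 6.

In that case $p_a\ge p_1-5\varepsilon_r/8$, so $a\ne i$, and $p_b\le p_1-15\varepsilon_r/8$. Thus $\hat p_a-\hat p_b\ge\varepsilon_r$ and the elimination is carried out. Its threshold is at least $p_1-5\varepsilon_r/4$, while the average of arm $i$ is at most $p_1-15\varepsilon_r/8$. So $i$ is removed, and the first claim follows by induction.

The sum is at most $4^{s+1}\big(\frac43+\sum_{t\ge1}(16\eta)^t\big)\le8\cdot4^s\le32\Delta_i^{-2}$. □

Next, a stage cannot get far without paying for the arms it has passed.

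**Lemma 3.4.** *If $C_r$ holds, step $r$ is executed, and $P_r=[M]$, then $V_M\le257B$.*

*Proof.* Every arm $i>M$ lies in some $A_s$ with $s\le r+2$. For such $s$ put $r(s)=\max\{1,s-2\}\le r$. Either $r(s)=1$ and $S_{r(s)}=[n]$, or $A_s\subseteq P_{r(s)-1}$. In both cases $|A_s|\le2|S_{r(s)}|$, so $h_s\le4^s|A_s|\le32u_{r(s)}$.

Each value of $r(s)$ arises at most four times. By (5), the weights $\pi_s=u_{r(s)}/(4B)$ therefore sum to at most one. Applying (2) to the arms $i>M$ gives

$$V_M-1\le128\sum_{t\le r}u_t\big(\ell+\ln(4B/u_t)\big)\le256\sum_{t\le r}w_t\le256B.\qquad\square$$

Say that arm $i$ *slips* in step $r$ if it is pulled in line 6 and its average is below $p_i-\varepsilon_r/8$. Given the history before those pulls, the arms slip independently, each with probability at most $q_r$. An accurate step $r$ has two properties.

(a) An arm of $P_r$ is removed only if it slips, because the threshold is at most $p_1-3\varepsilon_r/8$.

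(b) No arm is removed unless $S_r\not\subseteq P_r$, because an elimination requires $p_a-p_b>\varepsilon_r/4$.

Let $L_M$ be the event that, for some $r$ with $P_r=[M]$, the event $C_r$ holds, step $r$ is executed and accurate, and $[M]\not\subseteq S_{r+1}$. Property (b) makes such losses summable over the stages.

**Lemma 3.5.** *In stage $B$ we have $\Pr[L_M]\le32M^2\eta V_M/B$, and $L_M$ is impossible if $V_M>257B$. Hence the expected number of stages in which $L_M$ occurs is $O(M^2\eta)$.*

*Proof.* On $L_M$, an arm of $[M]$ is removed in an accurate step $t\le r$ for which $C_t$ holds and $[M]\subseteq P_t$. By (a) that arm slips. By (b), $S_t$ contains an arm outside $[M]$, so $|S_t|\le(M+1)|S_t\setminus[M]|$. A union bound gives

$$\Pr[L_M]\le\sum_t\mathbf E\big[Mq_t\mathbf 1\{C_t,\ S_t\not\subseteq[M]\}\big]\le\frac{2M^2\eta}{B}\sum_{i>M}\sum_t4^t\Pr[C_t,\ i\in S_t].$$

Lemma 3.3 and $2\sum_{i>M}\Delta_i^{-2}\le V_M$ give the first claim. The second is Lemma 3.4. The last follows by summing a geometric series over $B\ge V_M/257$. □

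**Lemma 3.6.** *Each stage is spoiled with probability at most $23\eta$. The expected total number of spoiled stages is $O(\eta)$.*

*Proof.* The first unsound step of a stage is either inaccurate, or accurate with too many arms lost.

*Inaccurate steps.* By (5), a stage has an inaccurate step with probability at most $\eta$. Each pair $(m,k_m)$ is used in at most one stage. So on every run, the sum of $\beta_r$ over the executed steps of all stages is at most

$$\eta\sum_{m\ge2}\sum_{k\ge1}(mk)^{-2}\le2\eta.$$

The expected total number of inaccurate steps is therefore at most $2\eta$.

*Joint slips.* For a fixed set $F$, all arms of $F$ slip during a stage with probability at most $\eta^{|F|}$. To see this, let $Q_r=\eta-\sum_{t<r}q_t$, which is nonnegative by (5), and let $F_r$ be the arms of $F$ that have not slipped before step $r$. With $0^0=1$, an executed step satisfies

$$Q_{r+1}^{|F_{r+1}|}\le\prod_{i\in F_r}\big(Q_{r+1}+\mathbf 1\{i\text{ slips in step }r\}\big).$$

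The right side has conditional expectation at most $Q_r^{|F_r|}$. So $Q_r^{|F_r|}$ is a nonnegative supermartingale. It starts at $\eta^{|F|}$ and equals one once all of $F$ has slipped, which proves the claim.

*Accurate steps.* Let $D_M$ be the event that the first unsound step $r$ is accurate and has $P_r=[M]$. By (a), at least $\lceil M/2\rceil$ arms of $[M]$ have then slipped. Hence

$$\Pr[D_M]\le2^M\eta^{\lceil M/2\rceil}\le64\eta\,4^{-M}.$$

These bounds sum to less than $22\eta$, which proves the first assertion.

Also $D_M\subseteq L_M$. Taking the geometric mean with the bound of Lemma 3.5,

$$\Pr[D_M]\le46\,\eta M2^{-M}\sqrt{V_M/B}\;\mathbf 1\{V_M\le257B\}.$$

Summing over $B$ and then over $M$ gives $O(\eta)$. □

We can now control the counters. A stage *visits* $m$ if $|S_r|=m$ for some $r$. The visit is *premature* if $V_m>257B$. At the start of a stage, let $Y_m$ be the number of earlier stages that visited $m$ prematurely, and let $Y=\sum_{m\ge2}Y_m/m^5$. Let $Y_\infty$ be the increasing limit of $Y$ over all stages.

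**Lemma 3.7.** *We have $\mathbf E[Y_\infty]=O(\eta)$. In stage $B$, every $m\ge2$ satisfies*

$$k_m\le m^5(1+Y)\big(1+\ln^+(B/V_m)\big).$$

*Proof.* A visit to $n$ is never premature. Suppose that an unspoiled stage visits $m<n$ prematurely, with $|S_{r+1}|=m$ and $P_r=[M]$. Soundness gives $M<2m$. Lemma 3.4 gives $V_M\le257B<V_m$, so $M>m$. Thus $L_M$ occurs for some $M<2m$.

By Lemmas 3.5 and 3.6, the expected number of stages that visit $m$ prematurely is $O(m^3\eta)$. Dividing by $m^5$ and summing proves the first claim.

At most $1+\log_2^+(257B/V_m)$ earlier stages have budget at least $V_m/257$. Hence $k_m\le11+1.5\ln^+(B/V_m)+m^5Y$, which implies the second claim because $m^5\ge32$. □

Put $\Lambda=H(\ell+\mathrm{Ent})+J$ and $y=\ln(1+Y)$. Call a stage *ripe* if $B\ge4C(\Lambda+Hy)$, where $C$ is the absolute constant in the next proof. Ripeness is determined by the earlier stages.

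**Lemma 3.8.** *The probability that a ripe stage is unspoiled and returns no arm is at most $\eta$.*

*Proof.* The function $g$ is nondecreasing and satisfies $g(tt')\le g(t)+g(t')$ and $g(t)\le\ln^+t$. Consider any $r$ with $m=|S_r|\ge2$, whether or not the step is executed. Writing $B/V_m=(B/u_r)\cdot m\cdot(4^r/V_m)$, Lemma 3.7 gives

$$\ln k_m\le6\ln m+y+\ln^+(B/u_r)+g(4^r/V_m).\tag{6}$$

Define $\pi_r=\frac1{12}\sum_s(h_s/H)2^{-|r-s|}$, so that $\sum_r\pi_r\le1/4$. We use three facts:

- $\ln^+(B/u_r)\le\ln(1/\pi_r)+\pi_rB/u_r$;
- $m\le2|S_r\setminus\{1\}|$;
- the largest index $i\in S_r$ is at least $m$, so that $V_i\le V_m$.

Together with (6), they give

$$w_r\le2\pi_rB+\sum_{i\in S_r\setminus\{1\}}4^r\Big(2\ell+12+2y+4\ln\frac1{\pi_r}+g(4^r/V_i)\Big).\tag{7}$$

For $i\in A_s$ we have $\ln(1/\pi_r)\le\ln(12H/h_s)+|r-s|$ and $g(4^r/V_i)\le g_i+(1+|r-s|)\ln4$. The summand of arm $i$ in (7) is therefore

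$$O\big(4^r(1+|r-s|)f_i\big),\qquad f_i=\ell+y+\ln(H/h_s)+g_i.$$

Note that $\sum_i\Delta_i^{-2}f_i=\Lambda+Hy$.

Now sum (7) over all $r$ for which $C_r$ holds. The terms $2\pi_rB$ total at most $B/2$. For a suitable absolute $C$, the summands with $r\le s+1$ total at most $C(\Lambda+Hy)\le B/4$. By Lemma 3.3, those with $r>s+1$ have expected total at most $C\eta(\Lambda+Hy)\le\eta B/4$. Markov's inequality gives

$$\Pr\Big[\sum_rw_r\mathbf 1\{C_r\}>B\Big]\le\eta.$$

An unspoiled stage that returns no arm ends in line 3, at a step $r$ for which $C_1,\dots,C_r$ hold. It therefore lies in this event. □

*Proof of Theorem 3.1.* Let $B^*$ be the first budget that is at least $4C(\Lambda+H)$. By Lemmas 3.6 and 3.7, with probability $1-O(\eta)$ no stage is spoiled and $Y_\infty\le1$. In that case stage $B^*$ is ripe. By Lemma 3.8, it returns an arm except with a further probability $\eta$.

So with probability $1-O(\eta)$, the first returned arm is arm 1 and it is returned by stage $B^*$. Choose $c$ to make this probability at least $1-\delta$. The number of pulls is then $O(B^*)=O(\Lambda)=O(G+J)$.

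For the expectation, let $e_B=B\cdot\Pr[\text{no stage before }B\text{ returns}]$. A ripe stage fails to return with probability at most $24\eta\le1/4$. Hence

$$e_{2B}\le\tfrac12e_B+2B\Pr[\text{stage }B\text{ is not ripe}].$$

The budgets of the unripe stages total at most $8C(\Lambda+H\ln(1+Y_\infty))$, which has expectation $O(\Lambda)$. Summing the recurrence over any finite initial range of stages, with $e_2=2$, gives $\sum_Be_B=O(\Lambda)$. □

*Proof of Theorem 3.2.* Let $\rho$ be the least $r\ge1$ with $2^{-r}\le\varepsilon$. We modify the algorithm in two places. In line 2, use $\min\{k_m,\rho-r+1\}$ instead of $k_m$. In step $\rho$, replace lines 4–6 by returning $\mathrm{MedianElimination}(S_\rho,\varepsilon/2,\eta)$. This costs $O(w_\rho)$ pulls. Accuracy and soundness now refer only to steps $r<\rho$.

The first change increases the total of all $\beta_r$ by at most

$$\eta\sum_{r<\rho}(\rho-r+1)^{-2}\sum_{B\ge4^r}4^r/B=O(\eta).$$

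So Lemmas 3.3–3.7 hold with the same proofs. In an unspoiled stage, $S_\rho$ contains an arm of $P_{\rho-1}$, whose gap is at most $\varepsilon/2$. The real algorithm makes the final call at most once, so that call adds at most $\eta$ to the error probability.

In Lemma 3.8, compute $A_s$, $h_s$, $H$ and $\pi_r$ from the gaps $\Delta_i^\varepsilon$. An arm $i\in A_s$ with $\Delta_i\le\varepsilon$ appears only in steps $r\le\rho\le s+1$, so Lemma 3.3 is not needed for it. In (7), the term $g(4^r/V_i)$ can be replaced by its minimum with $\ln(\rho-r+1)$. Since $\rho-s\le1+\log_2(\Delta_i^\varepsilon/\varepsilon)$, this minimum is at most

$$g\big(\min\{(\Delta_i^\varepsilon)^{-2}/V_i,\ \Delta_i^\varepsilon/\varepsilon\}\big)+O(1+|r-s|).$$

The first term vanishes when $\Delta_i\le\varepsilon$. With it in place of $g_i$, the rest of Lemma 3.8 and the proof of Theorem 3.1 are unchanged. □

## 4. Lower Bounds

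In this section the rewards are unit-variance Gaussians, and algorithms need only be $\delta$-correct on Gaussian instances. We identify a vector $x=(x_2,\dots,x_n)\in[0,\infty)^{n-1}$ with the instance that has $p_1=1$ and these log-ratios, so that $\Delta_i=\exp(-\sum_{l\ge i}x_l)$.

Let $T(x)$ be an algorithm's expected number of pulls, averaged over the orderings of the arms. We may assume that the algorithm first permutes the arms at random, so that $T(x)$ is its cost on every ordering. Aronow et al. (2026, Theorem 1.1) and Yao et al. (2026, Theorem 2.1) proved that there is an absolute $c_0>0$ such that every $\delta$-correct algorithm satisfies

$$T(x)\ge c_0G(x)\quad\text{for every }x.\tag{8}$$

They also showed that an algorithm tailored to one instance attains $O(G)$ on it. No lower bound can therefore charge $J$ to every algorithm on every instance. One must either consider classes of instances or allow exceptions, and we do each in turn.

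A class $\mathcal C$ is *closed downward* if $x\in\mathcal C$ and $0\le x'\le x$ coordinatewise imply $x'\in\mathcal C$.

**Theorem 4.1.** *There is an absolute $c_1>0$ such that, for every nonempty class $\mathcal C$ that is closed downward and every $\delta$-correct algorithm,*

$$\sup_{x\in\mathcal C}\frac{T(x)}{G(x)}\ge c_1\sup_{x\in\mathcal C}\frac{G(x)+J(x)}{G(x)}.$$

Thus Algorithm 1 has the optimal competitive ratio, up to a constant, on all such classes at once.

**Theorem 4.2.** *There is an absolute $c_2>0$ with the following property. Let $x_2,\dots,x_n$ be independent, each with a nonincreasing density on $[0,\infty)$. For every $\delta$-correct algorithm and every $K\ge8$,*

$$\Pr_x\Big[T(x)<\frac{c_2}{K}\big(G(x)+J(x)\big)\Big]\le10e^{-K/4}.$$

Both theorems rest on one lemma. Let $N_l$ be the number of pulls of arm $l$, and put

$$\Phi_i(x)=\sum_{l=2}^i\Delta_l^2\,\mathbf E_x[N_l].$$

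**Lemma 4.3.** *Fix $i\ge2$ and all coordinates of $x$ except $x_i$. For $\kappa\ge1$, the set $\{x_i\ge0:\Phi_i(x)\le\kappa\}$ has Lebesgue measure at most $e^{4\kappa}$.*

*Proof.* Let $E_x$ be the event that the algorithm stops with $1/9<N_i\Delta_i^2\le10\kappa$. We first show that $\mathbf P_x[E_x]\ge1/2$ when $\Phi_i(x)\le\kappa$.

Consider the event that arm 1 is returned within $t$ pulls and $N_i\le\Delta_i^{-2}/9$. Raise $p_i$ to 1 and lower $p_1$ to $1-\xi$. Arm $i$ is now the best, so the event has probability at most $\delta$. The event depends only on the first $\lfloor\Delta_i^{-2}/9\rfloor$ rewards of arm $i$, the first $t$ rewards of arm 1, and variables whose law is unchanged. The two laws of these data have relative entropy at most $1/18+t\xi^2/2$.

Apply Pinsker's inequality, let $\xi\to0$, and then let $t\to\infty$. Under $x$, the probability of returning arm 1 with $N_i\Delta_i^2\le1/9$ is thus at most $\delta+1/6$. By Markov's inequality, $N_i\Delta_i^2>10\kappa$ has probability at most $1/10$. Hence

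$$\mathbf P_x[E_x]\ge1-2\delta-\tfrac16-\tfrac1{10}\ge\tfrac12.$$

Now let $\nu$ be the instance obtained by raising arms $2,\dots,i$ to mean 1. It does not depend on $x_i$. At any finite horizon, the relative entropy of the history under $x$ with respect to the history under $\nu$ is at most $\Phi_i(x)/2$. This is the usual chain rule (Kaufmann et al., 2016). An event with probabilities $p$ and $p'$ under two laws forces relative entropy at least $p\ln(1/p')-\ln2$. Apply this to the part of $E_x$ on which the algorithm stops by the horizon, and let the horizon grow. We get $\mathbf P_\nu[E_x]\ge e^{-\kappa}/4$.

Finally, $\Delta_i$ is proportional to $e^{-x_i}$. A fixed run therefore belongs to $E_x$ only for $x_i$ in an interval of length at most $\frac12\ln(90\kappa)$. Integrating $\mathbf P_\nu[E_x]$ over $x_i$ bounds the required measure by $2e^\kappa\ln(90\kappa)\le e^{4\kappa}$. □

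*Proof of Theorem 4.1.* Fix $x\in\mathcal C$, and let $i$ maximize $g_i/(i-1)$. Summing (3) over $l$ gives $\sum_{\text{jumps }j}(j-1)\Delta_j^{-2}\le2H$. Therefore

$$\frac{J(x)}{G(x)}\le\frac{2g_i}{(i-1)\ln(1/\delta)}.\tag{9}$$

If $g_i<8$, then $J(x)\le8G(x)$ and (8) suffices. Assume that $g_i\ge8$.

Consider the instances $x'$ in which arms $2,\dots,i$ have a common gap $D$ with $V_i\le D^{-2}\le\Delta_i^{-2}$, while the later arms are unchanged. Since $V_i\ge\Delta_{i+1}^{-2}$, they satisfy $0\le x'\le x$ and belong to $\mathcal C$.

In (2), put half of the weight on the group of $D$ and distribute the other half optimally for the later arms. This gives

$$G(x')\le(i-1)D^{-2}\ln(1/\delta)+V_i+H(x')\ln2\le3(i-1)D^{-2}\ln(1/\delta).$$

The coordinate $x_i'$ ranges over an interval of length $(e^{g_i}-1)/2>e^{g_i/2}$, with the other coordinates fixed. By Lemma 4.3, some such $x'$ has $\Phi_i(x')>g_i/8$, and hence $T(x')\ge D^{-2}g_i/8$. With (9) this gives

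$$\frac{T(x')}{G(x')}\ge\frac{J(x)}{48\,G(x)}.$$

Combining this with (8) and taking the supremum over $x$ proves the theorem. □

*Proof of Theorem 4.2.* A nonincreasing density is a mixture of uniform densities on intervals $[0,d]$. We may thus assume that $x_i$ is uniform on $[0,d_i]$. Let $\gamma_i=\ln(1+2d_i)$, so that $g_i\le\gamma_i$ by (4).

Call $i$ *wide* if $\gamma_i\ge K$. Call a wide index *exceptional* at $x$ if $\Phi_i(x)\le\gamma_i/8$. We split $J$ into three parts.

The indices that are not wide contribute at most $KH$.

By (3), the wide indices that are not exceptional contribute at most

$$8\sum_{\text{jumps }i}\Delta_i^{-2}\Phi_i(x)=8\sum_{l\ge2}\Delta_l^2\,\mathbf E_x[N_l]\sum_{\text{jumps }i\ge l}\Delta_i^{-2}\le16\,T(x).$$

The exceptional indices contribute at most $\Delta^{-2}Z$, where

$$Z=\sum_{i\text{ wide}}\gamma_i\,\mathbf 1\{i\text{ is exceptional}\}\prod_{2\le l<i}e^{-2x_l}.$$

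Given the other coordinates, Lemma 4.3 shows that a wide $i$ is exceptional with probability at most $e^{\gamma_i/2}/d_i\le3e^{-\gamma_i/2}$. We have $3\gamma_ie^{-\gamma_i/2}\le5e^{-K/4}$. Moreover, every wide $l$ satisfies $\mathbf E[e^{-2x_l}]\le1/(2d_l)\le1/2$. The $j$-th wide index therefore contributes at most $5e^{-K/4}2^{-(j-1)}$ to $\mathbf E[Z]$, and $\mathbf E[Z]\le10e^{-K/4}$.

Except with that probability, $Z\le1$, and so $J\le(K+1)H+16T(x)$. By (8), this gives $G+J=O(K\,T(x))$. □

## 5. Examples

We evaluate the bounds on the families in Table 1, with $\delta$ constant. In (2), take weights that decay geometrically away from the group of $\Delta$. This gives

$$\Delta^{-2}\le G=O\Big(\sum_{i\ge2}\Delta_i^{-2}\big(1+\ln(\Delta_i/\Delta)\big)\Big)=O\Big(\Delta^{-2}\sum_{i\ge2}(\Delta/\Delta_i)^{3/2}\Big).\tag{10}$$

1. **Equally spaced gaps**: $\Delta_i=(i-1)/n$. All log-ratios are at most $\ln2$, so (4) and (10) give $G+J=\Theta(n^2)$. Bound (1) is of order $n^2\log\log n$.

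2. **Independent uniform gaps** on $(0,1)$. The $x_i$ are independent exponential variables with rates $i-1$. Hence $\Pr[\max_ix_i>t]\le1/(e^t-1)$, and
$$\mathbf E\big[(\Delta/\Delta_i)^{3/2}\big]=\prod_{l=2}^{i-1}\frac{l-1}{l+1/2}=O(i^{-3/2}).$$
With probability 0.99 we thus have $\Delta=\Theta(1/n)$ and $G+J=\Theta(n^2)$. Bound (1) is again of order $n^2\log\log n$.

3. **Doubling gaps**: $\Delta_i=2^{i-n}$. Here $G+J=\Theta(4^n)$, while (1) is of order $4^n\log n$.

4. **One close competitor**: $\Delta_2=n^{-1/2}$ and $\Delta_i=1/2$ otherwise, with $n\ge4$. Since $V_2\ge8(n-2)\ge n$, arm 2 is not a jump, despite its large log-ratio. So $G+J=\Theta(n)$, while (1) is of order $n\log\log n$.

## 6. Summary and Discussion

We have reduced the sample complexity of parameter-free best-arm identification from $O(G+\Delta^{-2}\log\log(1/\Delta))$ to $O(G+J)$, where $J$ charges only those arms that are harder than all the easier arms combined. For Gaussian rewards, the bound is optimal up to constants on every class closed downward. It is also optimal on all but an exponentially small fraction of instances under every product prior with nonincreasing densities on the log-ratios.

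One consequence is that additional arms can help. Fix $\delta$. By Lemma 4.3, any algorithm needs $\Omega(\Delta^{-2}\log\log(1/\Delta))$ pulls on two arms for most values of $\ln(1/\Delta)$. After arms with gaps $2\Delta,4\Delta,\dots$ up to 1 are added, Algorithm 1 needs only $O(\Delta^{-2})$. No algorithm that is monotone in the sense of Chen et al. (2017) can therefore satisfy Theorem 3.1.

We have not optimized the constants, and we do not prove a lower bound matching Theorem 3.2. The fixed budget setting is not addressed here.
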